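\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{tcolorbox}
\newtcolorbox{guide}[1]{colback=gray!15,colframe=black!55,title=\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\AxisAlign}{\operatorname{AxisAlign}}
\newcommand{\key}[1]{\medskip\noindent\textbf{Key implication for NeuroAI:} \textbf{\emph{#1}}}

\title{Limits of Contravariance:\\ Weak Alignment without Privileged Axes\\ in Minimal Solutions to Hard Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are compared with each other, and with brains, either through affine maps (``weak'' alignment) or unit by unit (``strong'' alignment). \citet{YN} argue that the two comparisons agree for minimal solutions to hard tasks, and prove this on flat patches of a representation. Here we show that on the whole task the equivalence fails from the second layer onward, for both ReLU and softplus. (i) For a family of pooling tasks of any depth, we find every exact solution in a residual architecture with no unit to spare. All solutions have affinely equivalent residual streams, yet two random ones share on average only a fraction $1/\ell$ of their axes at layer $\ell$. (ii) Some pairs share no axis beyond the first layer, although their preactivations are related by near-isometries. The failure persists without skip connections. (iii) For analytic activations, weak alignment does match all but $8c$ axes, where $c$ is the layer width minus the rank of the task's Jacobian. This bound is sharp up to the constant.
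\end{abstract}

\section{Introduction}

Task-optimized networks resemble cortex in two ways. Their layers predict neural responses through linear maps \citep{Y14}, and their individual units tend to have counterparts in other networks and in the brain \citep{K24}. The contravariance principle of \citet{CY} attributes such convergence to task difficulty: a hard task leaves few ways to solve it.

\citet{YN} made this proposal mathematical. Their central result, weak--strong equivalence, derives the second kind of resemblance from the first. If networks $A$ and $B$ are affinely equivalent at layers $\ell$ and $\ell+1$, their units are nondegenerate, and the loss is at most $\varepsilon$, it asserts that
\begin{equation}\label{eq:ws}
\AxisAlign_\ell(A,B)\ \ge\ m_\ell(\varepsilon)/d_\ell .
\end{equation}
The left side is the fraction of matched units, $d_\ell$ is the width, and $m_\ell(\varepsilon)$ is the number of nonlinear units that the task requires at this layer. No genericity is assumed. The authors conclude that on hard tasks the choice of comparison metric hardly matters.

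Their main text states \eqref{eq:ws} for the whole task, while their appendix proves it on a \emph{flat} patch of the representation. The first layer is flat, but deeper layers are usually folded or curved. Does \eqref{eq:ws} extend to them? If it does not, would minimality, alignment at every layer, or well-conditioned maps restore it? And what can be guaranteed in its place?

We answer these questions with three sets of results.
\begin{enumerate}
\item \textbf{The Classification Theorem.} We determine all smallest solutions to a family of multiscale pooling tasks. These tasks require every unit and fix the affine content of every layer. They fix no axis beyond the first layer.
\item \textbf{The Separation Theorems.} With all three proposed remedies in force, the right side of \eqref{eq:ws} can be $1$ while the left side is $0$. For ReLU, there are also hard tasks with orthogonally equivalent solutions in which all correlations between the two networks' second-layer axes tend to zero.
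\item \textbf{The Rank Theorem.} For analytic activations, a version of \eqref{eq:ws} holds on curved representations when difficulty is measured by the rank of the task's Jacobian. Our examples show that its error term has the right order.
\end{enumerate}
Thus the patchwise theorems of Yamins and Nayebi, which we do not contradict, cannot be improved to the task-wide statement.

\begin{center}***\end{center}

Equal outputs are known not to determine hidden units. \citet{GM} construct an open set of minimal, non-identifiable ReLU networks, and \citet{GGM} describe the generic symmetries of three-layer bottleneck networks. Function and representational geometry also come apart in linear networks \citep{BGS}, in overparameterized networks \citep{TBSG}, and under stimulus symmetries \citep{PZ}. The null-network atlas of \citet{YN} includes a softplus pair with equal outputs and a differing second-layer axis, but that layer is not weakly aligned. To our knowledge, no earlier example separates weak from strong alignment in nondegenerate layers all of whose units are required by the task.

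\section{Hard Tasks That Force No Axes}

\begin{guide}{Intuition}
A $2\times2$ patch of pixels can be pooled by rows first or by columns first. The final unit compares top with bottom in one case, and left with right in the other. If the task also asks for every row and column value, the two choices cost the same and leave the same affine content behind. We show that such choices are the only freedom a smallest solution has.
\end{guide}

Let $\varphi$ be ReLU, $\rho(t)=\max\{t,0\}$, or softplus, $\sigma(t)=\log(1+e^t)$. A \emph{residual network} starts from an affine function $u_0$ of the input $x$ and computes
\[
z_\ell=W_\ell u_{\ell-1}+b_\ell\in\R^{d_\ell},\qquad
u_\ell=S_\ell u_{\ell-1}+V_\ell\,\varphi(z_\ell)+c_\ell\qquad(1\le\ell\le L).
\]
Its output is $z_{L+1}=W_{L+1}u_L+b_{L+1}$. We call $u_\ell$ the \emph{stream}, and the coordinates of $z_\ell$, as functions of $x$, the \emph{axes}. A \emph{plain network} has $u_0=x$ and $u_\ell=\varphi(z_\ell)$. The \emph{outgoing columns} of layer $\ell$ are those of $V_\ell$ in the residual case and of $W_{\ell+1}$ in the plain case.

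Inputs are standard Gaussian. A task is a target $y(x)\in\R^D$ with invertible covariance $\Sigma$. The loss is $D^{-1}\mathbb E\|\Sigma^{-1/2}(z_{L+1}-y)\|^2$, so the best constant has loss $1$.

\begin{definition}[Alignment]
Two representations are \emph{weakly aligned} if one injective affine map carries the first to the second on all inputs. Two nonconstant axes \emph{match} if $z^B_{\ell,i}=\alpha z^A_{\ell,j}+\beta$ on all inputs. $\AxisAlign_\ell(A,B)$ is the size of a largest one-to-one matching, divided by $d_\ell$. We write $\mu_\ell(A,B)$ for the largest absolute correlation between a layer-$\ell$ axis of $A$ and one of $B$.
\end{definition}

Yamins and Nayebi also require $\beta=0$, and $\alpha=1$ for softplus. Our upper bounds on alignment therefore apply to their score too.

\begin{definition}[Used-axis budget]
The \emph{used} axes of a layer are those left after deleting units with zero outgoing column, merging duplicate or opposite axes, and absorbing units that act affinely. These reductions change the layer only by an affine function of its input. The budget $m_\ell(\varepsilon)$ is the least number of used layer-$\ell$ axes in a network of the given architecture with loss at most $\varepsilon$.
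\end{definition}

\begin{definition}[Minimality]
A layer with axes $g_j$ and outgoing columns $v_j$ is \emph{minimal} if:
\begin{enumerate}[label=(M\arabic*),nosep]
\item $\sum_{j\in S}v_jg_j$ is nonconstant for every nonempty $S$;
\item no two axes are proportional;
\item each axis has a private signature. For ReLU, this is a point near which all lower layers are affine, where $g_j$ crosses zero and no other axis vanishes. For softplus, it is a smooth point of the complex hypersurface $1+e^{g_j}=0$ to which the axes continue analytically, and where no other $1+e^{g_i}$ vanishes.
\end{enumerate}
\end{definition}

These conditions imply the usedness and minimality conditions of \citet{YN}. We can now describe the tasks.

\begin{definition}[Pooling task]
A \emph{box} is a product $I_1\times\dots\times I_k$ of sets with one or two elements. Its \emph{directions} are the positions with two elements, and an \emph{$\ell$-box} has $\ell$ directions. Splitting a box along a direction gives two \emph{opposite facets}. Let $K$ be a finite family of boxes that is closed under taking sub-boxes. Let it have $n_\ell$ boxes of dimension $\ell$, with top dimension $L$. The input has one coordinate per vertex of $K$, and the target is $(\lambda_F)_{F\in K}$, where
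\[
\lambda_F(x)=\max_{i\in F}x_i\quad\text{for ReLU},\qquad
\lambda_F(x)=\log\sum_{i\in F}e^{x_i}\quad\text{for softplus}.
\]
\end{definition}

If $F,F'$ are opposite facets of $G$, then for either activation
\begin{equation}\label{eq:pool}
\lambda_G=\lambda_{F'}+\varphi(\lambda_F-\lambda_{F'}).
\end{equation}
This is the usual way to compute a maximum with ReLU units \citep{ABMM}. It gives solutions with one unit for each box of positive dimension. The first theorem shows that there are no others of this shape.

\begin{theorem}[Classification of minimal solutions]\label{thm:class}
Fix $\varphi\in\{\rho,\sigma\}$ and the pooling task on $K$. Consider residual networks with widths $d_\ell=n_\ell$ and stream dimension $|K|$, and put $N=n_1+\dots+n_L$.
\begin{enumerate}[label=(\alph*),nosep]
\item A network of any depth and widths with $N'$ used axes in total has loss at least $(N-N')/|K|$. In particular, $m_\ell(\varepsilon)=d_\ell$ for all $\ell$ and all $\varepsilon<1/|K|$.
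\item In a zero-loss network, the layer-$\ell$ axes correspond bijectively to the $\ell$-boxes. The axis of $G$ is $\alpha(\lambda_F-\lambda_{F'})$ for some opposite facets $F,F'$ of $G$, where $\alpha>0$ for ReLU and $\alpha=1$ for softplus. Every choice of facets occurs.
\item Every layer of a zero-loss network is minimal, and any two such networks have weakly aligned streams at every layer.
\end{enumerate}
\end{theorem}

The proof is in \S\S\ref{app:setup}--\ref{app:class}. A dimension count confines every hidden unit to the affine span of the targets. The main work is to find all functions $g$ in the part of that span built so far for which $\varphi(g)$ stays in the span.

The $\lambda_F$ are linearly independent modulo constants, so two axes match exactly when they split the same box along the same direction. An $\ell$-box has $\ell$ directions, which gives the following.

\begin{corollary}[The $1/\ell$ law]
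Up to matching of axes, there are exactly $\prod_{\ell=1}^L\ell^{\,n_\ell}$ zero-loss solutions. Two independent uniformly random ones satisfy $\mathbb E\,\AxisAlign_\ell=1/\ell$. Every solution has a partner with $\AxisAlign_\ell=0$ for all $2\le\ell\le L$.
\end{corollary}

These results hold, with the same proofs, for any input law with a positive density and finite variance. The many solutions are therefore not caused by a symmetry of the stimuli.

\key{A task can force convergent evolution at the level of populations, need every one of its neurons, and still leave their tuning undetermined.}

\section{Weak--Strong Separation}

\begin{guide}{Intuition}
The previous section aligned the streams. Here we align the preactivations as well. The axes of a layer are differences along the edges of a graph, and two graphs with no common edge can have almost the same Laplacian. We then remove the skip connections.
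\end{guide}

\begin{theorem}[Weak alignment without strong alignment]\label{thm:sep}
Fix $\varphi\in\{\rho,\sigma\}$, $L\ge2$ and $0<\eta<1$. In each of the following architectures there are a task and two zero-loss networks $A,B$ of equal widths with
\[
z^B_\ell=T_\ell z^A_\ell,\qquad \|T_\ell^\top T_\ell-I\|_{\rm op}\le\eta\qquad(1\le\ell\le L+1),
\]
and with the stated further properties.
\begin{enumerate}[label=(\alph*),nosep]
\item \emph{Residual networks.} The streams are identical. At every layer $2\le\ell\le L$, both networks are minimal, $m_\ell(\varepsilon)=d_\ell$ for small $\varepsilon>0$, and $\mu_\ell\le\frac12$.
\item \emph{Plain networks.} Layer $L$ is minimal in both networks, $m_L(\varepsilon)\ge(1-\varepsilon-\eta)d_L$ for all $\varepsilon\in[0,1]$, and $\mu_L\le\frac12$. Moreover, $\AxisAlign_\ell\le\eta$ for $2\le\ell<L$.
\end{enumerate}
\end{theorem}

The construction is explicit and is given in \S\ref{app:sep}. Since $\mu_\ell\le\frac12$ implies $\AxisAlign_\ell=0$, inequality \eqref{eq:ws} fails, and so does any version with its right side multiplied by a positive constant. Yet on any stimulus set the centered Gram matrices of the preactivations differ by at most $\eta$ in relative Frobenius norm, so linear CKA is at least $\sqrt{1-\eta^2}$.

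The soft version of \eqref{eq:ws} also fails on the whole task. It scores a pair of axes by $1-\|u-\alpha v\|/(\|u\|+\|\alpha v\|)$, with $L^2$ norms. The axes in question have mean zero, so $\mu_\ell\le\frac12$ bounds every such score by $\frac12$.

One might still hope that weak alignment forces some fixed positive correlation. For ReLU, a second construction (\S\ref{app:zero}) rules this out.

\begin{theorem}[Vanishing correlation]\label{thm:zero}
For every large $k$ there are a task and two zero-loss plain ReLU networks with widths $(d_1,d_2)=(2k+6,k^2)$, whose preactivations are related by an orthogonal map at every layer. Their second layers are minimal, and
\[
m_2(\varepsilon)/d_2\ge1-\varepsilon-O(1/k),\qquad \mu_2=O\bigl(\sqrt{(\log k)/k}\bigr).
\]
\end{theorem}

\key{The choice of metric matters even for minimal solutions to hard tasks. Perfect linear predictivity and near-perfect CKA do not certify a single shared axis.}

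\section{What Survives on Curved Representations}

\begin{guide}{Intuition}
The layers above are much wider than the dimension of the data they carry. A layer whose data manifold has small codimension can curve in only a few directions, and each such direction can hide only a few mismatched axes.
\end{guide}

\begin{theorem}[Weak--strong equivalence from Jacobian rank]\label{thm:rank}
Let $A,B$ be plain networks whose activation is real analytic and not affine. Suppose that both have width $d$ at layer $\ell$, and that their preactivations are weakly aligned at layers $\ell$ and $\ell+1$. Suppose that the input--output Jacobian of $A$ has rank at least $d-c$ at some input, where $0\le c\le d$. Then
\[
\AxisAlign_\ell(A,B)\ge1-8c/d .
\]
For softplus, at least $d-17c$ of the matches are equalities $z^B_{\ell,i}=z^A_{\ell,j}$.

Conversely, for arbitrarily large $c$ and every $d\ge c$, there is such a softplus pair, minimal at layer $\ell$, with $\AxisAlign_\ell=1-c/d$.
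\end{theorem}

The lower bound needs no flatness, genericity or minimality. For a zero-loss network the Jacobian is that of the target, so the rank is a property of the task. The proof is in \S\ref{app:rank}.

\key{For smooth networks, weak alignment guarantees privileged axes when the task's dimension is close to the layer's width. A large number of required units is not enough.}

\section{Discussion}

\textbf{Learning dynamics and genericity.} Our networks are special points of parameter space, so they are consistent with the claim that zippering fails only on a set of measure zero. \citet{YN} ask whether learning could concentrate on that set. Theorem~\ref{thm:class} shows that a task can leave no alternative. Any learning rule that solves a pooling task of depth at least two exactly, in that architecture, ends at a network with an equivalent partner whose deeper axes are all different.

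\textbf{Scope.} The classification concerns exact solutions and blocks without LayerNorm. For plain networks we prove minimality and hardness only at the last hidden layer, which is what is needed to refute \eqref{eq:ws}. The lower layers in Theorem~\ref{thm:sep}(b) contain a small fraction of opposite pairs that replace the skip connections.

\textbf{Future Work.} Two questions remain open.
\begin{enumerate}[nosep]
\item \emph{The sharp constant.} The best constant in Theorem~\ref{thm:rank} lies between $1$ and $8$.
\item \emph{Softplus correlations.} We do not know whether Theorem~\ref{thm:zero} has a softplus analogue.
\end{enumerate}

\appendix
\section{Appendix}

We first prove the classification (\S\S\ref{app:setup}--\ref{app:class}), then the two separations (\S\S\ref{app:sep}--\ref{app:zero}), and finally the rank theorem (\S\ref{app:rank}).

\subsection{Common setup}\label{app:setup}

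Let $\cL_\ell$ be the span of $1$ and the $\lambda_F$ with $F\in K$ and $\dim F\le\ell$. We often use one fact about boxes: if $G\not\subseteq H$, then $G\cap H$ is empty or a proper sub-box of $G$. Hence $|G\cap H|\le|G|/2$, with equality exactly when $G\cap H$ is a facet of $G$.

\begin{lemma}[Rank bound]\label{lem:rank}
If a network's output coordinates lie in the span of $1$ and $k$ other functions, its loss is at least $1-k/D$.
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_D$ be the centered and whitened targets, which are orthonormal. Let $\Pi$ project onto the span of the $k$ centered functions. The total squared error is at least $\sum_i(1-\|\Pi y_i\|^2)\ge D-k$.
\end{proof}

\begin{lemma}[Independence]\label{lem:ind}
The functions $1$ and $\lambda_F$, $F\in K$, are linearly independent.
\end{lemma}
\begin{proof}
For ReLU and a vertex set $Y$, we have $\lambda_F(-\mathbf 1_Y)=-\mathbf 1[F\subseteq Y]$. Up to sign these are distinct nonconstant monomials on the Boolean cube. For softplus, put $s_i=e^{x_i}$ and $p_F=\sum_{i\in F}s_i$, so that $\lambda_F=\log p_F$. The rational forms $dp_F/p_F$ have poles on distinct hyperplanes, so they are independent.
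\end{proof}

\begin{lemma}[One-step rigidity]\label{lem:rigid}
Let $1\le\ell\le L$ and $g\in\cL_{\ell-1}$, and suppose that $h=\varphi(g)$ lies in $\cL_L\setminus\cL_{\ell-1}$. Then $g=\alpha(\lambda_F-\lambda_{F'})$ for opposite facets $F,F'$ of an $\ell$-box of $K$, with $\alpha>0$ for ReLU and $\alpha=1$ for softplus.
\end{lemma}

The two activations need different proofs.

\subsection{ReLU: rigidity from signs on nested sets}

The passage to set functions, and the sign condition in Step 1, follow \citet{GHL}.

\begin{proof}[Proof of Lemma~\ref{lem:rigid} for ReLU]
\emph{Step 1: a sign condition.} Both $g-g(0)$ and $h-h(0)$ are positively homogeneous. If $g(0)\ne0$, then $h=g$ or $h=0$ near the origin, and hence everywhere, contrary to $h\notin\cL_{\ell-1}$. So $g(0)=h(0)=0$, and we can write $g=-\sum a_F\lambda_F$ and $h=-\sum b_F\lambda_F$. Evaluating at $-\mathbf 1_Y$ gives set functions
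\[
\hat g(Y)=\sum_{F\subseteq Y}a_F,\qquad \hat h(Y)=\sum_{F\subseteq Y}b_F=\rho(\hat g(Y)).
\]
The function $\hat g$ takes both signs, since otherwise $b=a$ or $b=0$.

If $Y\subseteq Y'$, then $-\mathbf 1_Y$ and $-\mathbf 1_{Y'}$ lie in a common cone $\{x_{i_1}\le x_{i_2}\le\cdots\}$. Both $g$ and $\rho(g)$ are linear on this cone, so $g$ does not take both signs there. Thus
\begin{equation}\label{eq:sign}
\text{$\hat g$ never takes opposite signs on nested sets.}
\end{equation}
Call a box \emph{initial} if it is inclusion-minimal among those with $a_F\ne0$. For such a box, $\hat g(F)=a_F$. Any $Y$ with $\hat g(Y)\ne0$ contains an initial box, which has the same sign by \eqref{eq:sign}. So both positive and negative initial boxes exist.

Let $F^-$ be any negative initial box. By \eqref{eq:sign}, $\hat h(Y\cup F^-)=0$ for all $Y$. Comparing coefficients of monomials gives, for every set $Z$,
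\begin{equation}\label{eq:cancel}
\sum_{H:\ H\setminus F^-=Z}b_H=0 .
\end{equation}

\emph{Step 2: all initial boxes are facets of one box.} Choose $G$ of largest dimension with $b_G\ne0$. Then $\dim G\ge\ell>\dim F^-$. Suppose that $G\cap F^-$ is not a facet of $G$. Then $Z=G\setminus F^-$ has more than $|G|/2$ points, so every box $H$ in \eqref{eq:cancel} contains $G$. By the choice of $G$, the sum equals $b_G$, a contradiction. So $G\cap F^-$ is a facet of $G$. Comparing dimensions shows that $\dim G=\ell$ and that $F^-$ is itself this facet.

The function $\rho(-g)=h-g$ has the same coefficients as $h$ in dimensions $\ell$ and above. The same argument, applied to $-g$ with the same $G$, shows that every positive initial box is a facet of $G$. Any box with $a_F\ne0$ contains an initial box and has dimension at most $\ell-1$, so it is initial.

\emph{Step 3: the facets are opposite.} The function $\hat h$ vanishes on sets containing no initial box, and hence so do the coefficients $b_H$. Therefore each $H$ with $b_H\ne0$ is a facet of $G$ or an $\ell$-box. Also, $b_{F^+}=a_{F^+}>0$ for every positive initial box $F^+$.

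Suppose that $F^+$ is not opposite to $F^-$. Then $Z=F^+\setminus F^-$ has $|G|/4$ points. The only facets of $G$ containing $Z$ are $F^+$ and $G\setminus F^-$. The latter, like every $\ell$-box, has at least $|G|/2$ points outside $F^-$. So \eqref{eq:cancel} reads $b_{F^+}=0$, a contradiction.

Every positive initial box is therefore opposite to every negative one, and there is exactly one of each. By \eqref{eq:sign}, $a_{F^+}+a_{F^-}=\hat g(G)=0$. Thus $g=a_{F^+}(\lambda_{F^-}-\lambda_{F^+})$.
\end{proof}

\subsection{Softplus: rigidity from unique factorization}

We reduce to a linear relation among three products of linear forms. Such relations are studied in general by \citet{FY}; for boxes a direct argument suffices.

\begin{proof}[Proof of Lemma~\ref{lem:rigid} for softplus]
\emph{Step 1: the exponents are integers.} Work in the variables $s_i=e^{x_i}$, and put $U=e^g$. Both $U$ and $1+U=e^h$ are positive constants times products of real powers of the $p_F$. The function $g$ is nonconstant, the forms $dg$ and $dh$ are rational, and $dh=\frac{U}{1+U}dg$. So $U$ is rational. Comparing residues in $dU/U$ shows that the exponent of $p_F$ is the order of $U$ along $p_F=0$, which is an integer. The same holds for $1+U$.

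Write $U=cP/Q$, where $c>0$ and $P,Q$ are coprime products of forms $p_F$ with $\dim F\le\ell-1$. Then $R=cP+Q$ is a constant times a product of box forms, and is coprime to $PQ$. Since $h\notin\cL_{\ell-1}$, some $p_G$ with $\dim G\ge\ell$ divides $R$.

\emph{Step 2: the factors are facets of $G$.} Let $F\ne F'$ be boxes of dimension at most $\ell-1$ whose forms are proportional modulo $p_G$. Then $p_G$ is a linear combination of $p_F$ and $p_{F'}$, so $G\subseteq F\cup F'$. Since $|G|\ge2^\ell\ge|F|+|F'|$, the box $G$ has dimension $\ell$, and $F,F'$ are opposite facets of it.

Modulo $p_G$ we have $cP\equiv-Q$, and $PQ$ is nonconstant. Unique factorization in the quotient, which is a polynomial ring, pairs the factors of $P$ with those of $Q$. Hence
\[
P=\prod_{t\in\Delta}p_{F_t}^{k_t},\qquad Q=\prod_{t\in\Delta}p_{F'_t}^{k_t},\qquad k_t\ge1,
\]
where $\Delta$ is a nonempty set of directions of $G$, and $F_t,F'_t$ are the opposite facets in direction $t$.

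\emph{Step 3: there is only one factor.} Put $k=\sum k_t$ and $w_t=p_{F_t}-p_{F'_t}$. The forms $p_G$ and $w_t$ are linearly independent, and
\[
2^kR=c\prod_{t\in\Delta}(p_G+w_t)^{k_t}+\prod_{t\in\Delta}(p_G-w_t)^{k_t}.
\]
Every factor $p_H$ of $R$ therefore lies in their span. So $H\subseteq G$, and the indicator of $H$ on $G\cong\{\pm1\}^\ell$ is an affine function of the coordinates in $\Delta$. The indicator of a sub-box of codimension $j$ has degree $j$. Thus $H$ is $G$ or one of the $F_t,F'_t$, and coprimality excludes the latter.

It follows that $R$ is a constant multiple of $p_G^k$. Setting $p_G=1$ and all $w_t=\tau$ shows that $c(1+\tau)^k+(1-\tau)^k$ is constant. The coefficient of $\tau$ gives $c=1$, and that of $\tau^2$ gives $k=1$. So $g=\lambda_{F_t}-\lambda_{F'_t}$.
\end{proof}

\subsection{The classification}\label{app:class}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
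\emph{Existence.} Choose an ordered pair of opposite facets for each box of positive dimension. Let coordinate $F$ of $u_\ell$ be $\lambda_F$ if $\dim F\le\ell$, and $0$ otherwise. Equation \eqref{eq:pool} computes $u_\ell$ from $u_{\ell-1}$ with $n_\ell$ units. These streams do not depend on the choices.

\emph{Part (a).} By induction over layers, the output lies in the span of $1$, the $n_0$ inputs, and the $N'$ used postactivations. Apply Lemma~\ref{lem:rank} with $D=|K|=n_0+N$.

\emph{Part (b).} By continuity, a zero-loss network equals the target everywhere. Let $\mathcal S_\ell$ be the span of $1$, the inputs, and the postactivations of layers $1,\dots,\ell$. The space $\mathcal S_L$ has $1+|K|$ generators and contains $\cL_L$. By Lemma~\ref{lem:ind}, $\mathcal S_L=\cL_L$ and the generators are independent.

We have $\mathcal S_0=\cL_0$. Suppose that $\mathcal S_{\ell-1}=\cL_{\ell-1}$. Then Lemma~\ref{lem:rigid} applies to each layer-$\ell$ axis. By \eqref{eq:pool}, its postactivation equals $\alpha\lambda_G$ modulo $\cL_{\ell-1}$, for an $\ell$-box $G$. Independence makes these $n_\ell$ boxes distinct. So all $\ell$-boxes occur, and $\mathcal S_\ell=\cL_\ell$.

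\emph{Part (c), alignment.} Let $\mathcal U_\ell\subseteq\cL_\ell$ be the span of $1$ and the coordinates of $u_\ell$. Together with the $n_{\ell+1}+\dots+n_L$ later postactivations it spans $\cL_L$. Counting dimensions gives $\mathcal U_\ell=\cL_\ell$. So every stream $u_\ell$ is an injective affine image of $(\lambda_F)_{\dim F\le\ell}$, and any two are related by an invertible affine map.

\emph{Part (c), minimality.} The coordinates of $V_\ell\varphi(z_\ell)$ span $\cL_\ell$ modulo $\cL_{\ell-1}$. So $V_\ell$ has independent columns, which gives (M1). Lemma~\ref{lem:ind} gives (M2). For (M3), write $z_G=\lambda_F-\lambda_{F'}$ for the axis of $G$, omitting its scale.

For ReLU, take antipodal vertices $i\in F$ and $j\in F'$ of $G$. Choose an input whose coordinates are nonzero and distinct, except that $x_i=x_j$ is the maximum over $G$. A box containing both $i$ and $j$ contains $G$. Hence, near this input, $\lambda_H$ is a single coordinate for each $H\ne G$ of dimension at most $\ell$. All lower layers are affine there, $z_G=x_i-x_j$, and every other axis of the layer is nonzero.

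For softplus, $1+e^{z_G}=p_G/p_{F'}$. At a generic complex point of the hyperplane $p_G=0$, no other box form vanishes, including the $s_i$. This point is a private signature.
\end{proof}

\subsection{Near-isometric pairs}\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Step 1: the two networks.} By Dirichlet's theorem there are arbitrarily large primes $q\equiv1\pmod{2\cdot L!}$. Let $K$ consist of all boxes in $\F_q^L$. Then
\[
n_\ell=\binom L\ell\binom q2^{\ell}q^{L-\ell},\qquad \frac{n_{\ell-1}}{n_\ell}\le\gamma:=\frac{2L}{q-1}.
\]
For each $1\le\ell\le L$, fix a surjective homomorphism $\chi_\ell:\F_q^\times\to\mathbb Z/\ell$. Since $2\ell$ divides $q-1$, we have $\chi_\ell(-1)=0$. So each pair $\{a,b\}$ has a well-defined \emph{color} $\chi_\ell(a-b)$.

For an $\ell$-box $G$, let $\chi(G)\in\mathbb Z/\ell$ be the sum of the colors of its two-element factors, and number its directions $0,\dots,\ell-1$ in increasing order. Network $A$ splits $G$ along direction $\chi(G)$, and $B$ splits it along direction $\chi(G)+1$. These differ whenever $\ell\ge2$.

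Call $a$ the \emph{tail} of $\{a,b\}$, and $b$ its \emph{head}, if $b-a\in\{1,\dots,(q-1)/2\}$. Orient each axis as $z_G=\lambda_F-\lambda_{F'}$, with $F$ the head facet and $F'$ the tail facet.

\emph{Step 2: the maps $T_\ell$.} Write $z^A_\ell=M_A(\lambda_F)_{\dim F=\ell-1}$, where $M_A$ is a signed incidence matrix, and define $M_B$ likewise. A \emph{line} is a set of $q$ boxes of dimension $\ell-1$ obtained by letting one singleton factor range over $\F_q$. Each pair of opposite facets lies on exactly one line. On a given line, the pairs used by either network form one color class.

A color class is the Cayley graph of $\F_q$ generated by a coset $C$ of $\ker\chi_\ell$. Its Laplacian eigenvalue at a nontrivial additive character $\psi$ is $\sum_{a\in C}(1-\psi(a))$. Expand the indicator of $C$ in multiplicative characters. The eigenvalue becomes $q/\ell$ plus $1/\ell$ times a sum of $\ell-1$ Gauss sums with coefficients of modulus one. Each Gauss sum has modulus $\sqrt q$. So the eigenvalue is within a factor $1\pm\delta$ of $q/\ell$, where $\delta=L/\sqrt q$.

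Summing over lines, both $\|M_A\xi\|^2$ and $\|M_B\xi\|^2$ lie within a factor $1\pm\delta$ of
\[
\frac q\ell\sum_{\text{lines }\Lambda}\ \sum_{F\in\Lambda}(\xi_F-\bar\xi_\Lambda)^2
\]
for every $\xi$, where $\bar\xi_\Lambda$ is the mean over $\Lambda$. For $\delta<1$, the map $M_A\xi\mapsto M_B\xi$ is therefore a well-defined bijection between the two ranges. Extend it by an isometry between their orthogonal complements. The resulting $T_\ell$ satisfies $\|T_\ell^\top T_\ell-I\|_{\rm op}\le2\delta/(1-\delta)$, which is at most $\eta$ for large $q$. Take $T_{L+1}=I$.

\emph{Step 3: correlations.} We use Theorem 5.1 of \citet{H48}. Evaluate a square-integrable symmetric function of $s$ variables on two sets of i.i.d.\ variables having $j$ members in common. Then the covariance $\zeta_j$ of the two values satisfies $0\le\zeta_j\le(j/s)\zeta_s$.

Let $\ell\ge2$ and $s=2^{\ell-1}$. The axes $z^A_G=\lambda_F-\lambda_{F'}$ and $z^B_{\tilde G}=\lambda_H-\lambda_{H'}$ have mean zero and variance $2\zeta_s$. Their covariance is
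\[
\zeta_{|F\cap H|}+\zeta_{|F'\cap H'|}-\zeta_{|F\cap H'|}-\zeta_{|F'\cap H|}.
\]
The four intersections partition $G\cap\tilde G$. If $G\ne\tilde G$, this set has at most $s$ points, so the covariance is at most $\zeta_s$ in absolute value. If $G=\tilde G$, the directions differ, the four intersections have equal size, and the covariance is zero. So $\mu_\ell\le\frac12$. With Theorem~\ref{thm:class} and the streams constructed in its proof, this gives (a).

\emph{Step 4: removing the skip connections.} To each layer $\ell<L$, add two units with axes $\pm\lambda_F$ for every $(\ell-1)$-box $F$. Since $\varphi(t)-\varphi(-t)=t$, equation \eqref{eq:pool} makes each $\lambda_G$ of dimension $\ell$ a linear function of that layer's postactivations. We obtain plain networks with $d_\ell=n_\ell+2n_{\ell-1}$ for $\ell<L$, and $d_L=n_L$. Extend $T_\ell$ by the identity on the new units. For $2\le\ell<L$ only the new units match, so $\AxisAlign_\ell\le2\gamma$.

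It remains to choose the target. Group the pairs in $\F_q$ by tail and $\chi_L$-color. There are $qL$ groups, each of size $(q-1)/(2L)$, which is at least $2$ for large $q$. Let $\mathcal E$ be the space of real functions on pairs that sum to zero on each group. An $L$-box is an $L$-tuple of pairs, so each $c\in\mathcal E^{\otimes L}$ assigns coefficients $c_G$ to the $L$-boxes. The target has coordinates $\sum_Gc_G\lambda_G$, with $c$ running over a basis. Its dimension is $D=(1-\gamma)^Ln_L$.

The space $\mathcal E^{\otimes L}$ is spanned by products $c=\bigotimes_{t=1}^L(\mathbf 1_{e_t}-\mathbf 1_{e'_t})$, where $e_t\ne e'_t$ belong to the same group. The $2^L$ boxes in the support of such a product have the same total color, so a given network splits them all along one direction $t$. Exchanging $e_t$ and $e'_t$ keeps the tail facet and reverses the sign of $c_G$. The tail terms in \eqref{eq:pool} therefore cancel, and in both networks
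\[
\sum_Gc_G\,\varphi(z_G)=\sum_Gc_G\lambda_G .
\]
Both networks thus reach zero loss with the same readout.

\emph{Step 5: minimality and hardness.} Conditions (M2) and (M3) at layer $L$ follow as in \S\ref{app:class}. If (M1) failed for a set $S$, then $\sum_{G\in S}c_Gz_G$ would be constant for every $c\in\mathcal E^{\otimes L}$. Choose a product $c$ whose support meets $S$. The $2^L$ head facets on its support differ from one another and from all its tail facets. By Lemma~\ref{lem:ind} the sum is nonconstant, a contradiction.

Finally, take any plain network with these widths and $k$ used axes at layer $L$. Its output lies in the span of $1$, those $k$ postactivations, and the $d_{L-1}$ postactivations of the previous layer. Lemma~\ref{lem:rank} gives
\[
m_L(\varepsilon)\ge(1-\varepsilon)D-d_{L-1}\ge\bigl(1-\varepsilon-L\gamma-\gamma(1+2\gamma)\bigr)d_L .
\]
Taking $q$ large proves (b).
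\end{proof}

\subsection{Vanishing correlation for ReLU}\label{app:zero}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
\emph{Construction.} The input is scalar. Consider the continuous functions with Gaussian mean zero that are supported in $[1,k+3]$ and affine between consecutive integers. They form a $k$-dimensional space; let $f=(f_1,\dots,f_k)$ be an orthonormal basis. Both networks have the first-layer units $\rho(\pm x-i)$, $1\le i\le k+3$, whose span contains the coordinates of $f(x)$ and $f(-x)$.

Let $d=k^2$, and let $[U\ U']$ be a uniformly random $d\times2k$ matrix with orthonormal columns. Put
\[
z^A_2=Uf(x)+U'f(-x),\qquad z^B_2=Uf(x)-U'f(-x)=(I-2U'U'^\top)z^A_2 .
\]
Both networks use a readout $W\in\R^{(d-k)\times d}$ whose kernel is the range of $U'$. For $x\ge0$ their preactivations agree. For $x<0$ we have $z^B_2=-z^A_2\in\ker W$, so $W\rho(z^A_2)-W\rho(z^B_2)=Wz^A_2=0$. Take the common output as the target.

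\emph{Minimality.} Let $u_j$ be row $j$ of $U$. For $2\le i\le k+1$, the vectors $f(i)$ and $f(i+1)$ are independent, because a third knot can be used to correct the mean. So $f\ne0$ on $[2,k+2]$. Almost surely $u_j\cdot f$ is nonzero at the integers of this interval. Having mean zero, it crosses zero strictly between two of them. Any two rows of $U$ have a joint density, so almost surely no other axis vanishes at that crossing. This gives (M2) and (M3) for both networks.

Suppose (M1) failed for $S$, and let $P_S$ be the coordinate projection onto $S$. Restricting to $x\ge0$ gives $WP_SU=0$. The columns of $P_SU$ then lie in the range of $U'$, so $U^\top P_SU=0$. This is impossible, since the rows of $U$ are nonzero.

\emph{Hardness.} The private kinks make the postactivations independent modulo constants. The target therefore has invertible covariance, with $D=d-k$. As in Step 5 above, $m_2(\varepsilon)\ge(1-\varepsilon)(d-k)-(2k+6)$.

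\emph{Correlations.} Let $w_j$ be the normalized rows of $[U\ U']$, and let $J=\operatorname{diag}(I_k,-I_k)$. The correlation of $z^A_{2,j}$ with $z^B_{2,i}$ is $\langle w_j,Jw_i\rangle$. It has the same law as $\langle Ow_j,JOw_i\rangle$, for an independent uniform $O\in SO(2k)$. As a function of $O$, this is $2$-Lipschitz in the Frobenius norm, and it has mean zero because $\operatorname{tr}J=0$. Such a function exceeds $t$ in absolute value with probability at most $2e^{-c_0kt^2}$, for an absolute constant $c_0>0$ \citep[Theorem 5.17]{M19}. A union bound over the $k^4$ pairs completes the proof.
\end{proof}

\subsection{The rank theorem}\label{app:rank}

The proof diagonalizes a family of Hessians in two bases. The same device is used for flat data in independent component analysis \citep{T04}.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
\emph{Step 1: a generic point.} Write $z=z^A_\ell$ and $\tilde z=z^B_\ell=Tz+a$, with $T$ invertible. Put $r=d-c$. By the chain rule and weak alignment, some $r$ coordinates of $z^B_{\ell+1}$ have independent differentials at some input. Expressing them through each network gives $r\times d$ matrices $V,\tilde V$ of rank $r$ such that
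\[
V\varphi(z)-\tilde V\varphi(\tilde z)\quad\text{is constant}.
\]
Let $k\ge r$ be the largest rank of the Jacobian of $z$, and put $e=d-k\le c$. By analyticity there is an input $x_0$ at which:
\begin{itemize}[nosep]
\item this rank is attained;
\item $\varphi''(z_j)\ne0$ for every nonconstant $z_j$;
\item each form $dz_j\wedge d\tilde z_i$ is nonzero, unless it vanishes identically.
\end{itemize}
Near $x_0$, the map $z$ is a submersion onto a $k$-dimensional manifold $M\subseteq\R^d$. Choose index sets $J,I$ of size $k$ such that the covectors $\alpha_j=dz_j$ $(j\in J)$ and $\beta_i=d\tilde z_i$ $(i\in I)$ are two bases of the cotangent space of $M$ at $z(x_0)$.

\emph{Step 2: quadratic forms that are diagonal in both bases.} For $\xi\in\R^r$, the function
\[
\Phi_\xi(\zeta)=\xi^\top V\varphi(\zeta)-\xi^\top\tilde V\varphi(T\zeta+a)
\]
is constant on $M$. Its gradient at $z(x_0)$ thus lies in the $e$-dimensional normal space. Let $\Xi$ be the space of $\xi$ for which this gradient vanishes, $V^\top\xi$ is supported on $J$, and $\tilde V^\top\xi$ is supported on $I$. Each requirement imposes at most $e$ linear conditions, so $\dim\Xi\ge r-3e$.

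For $\xi\in\Xi$, differentiating twice along curves in $M$ shows that the Hessian of $\Phi_\xi$ vanishes on the tangent space. That is,
\[
Q_\xi:=\sum_{j\in J}a_j(\xi)\,\alpha_j^2=\sum_{i\in I}b_i(\xi)\,\beta_i^2,
\]
where $a_j(\xi)=(V^\top\xi)_j\,\varphi''(z_j(x_0))$ and $b_i$ is defined likewise.

\emph{Step 3: common basis directions.} Since $V^\top$ is injective, the functionals $a_j$ span the dual of $\Xi$. The nonzero ones therefore form at least $\dim\Xi$ proportionality classes. There are at most $k$ functionals, so at least $2\dim\Xi-k$ classes are singletons.

Let $\{j\}$ be a singleton class. View $Q_\xi$ as a map from the tangent space to the cotangent space. Its range is spanned by the $\alpha_{j'}$ with $a_{j'}(\xi)\ne0$. For each $j'\ne j$, some $\xi\in\Xi$ has $a_{j'}(\xi)=0$ and $a_j(\xi)\ne0$. So the intersection of the ranges, over all $\xi$ with $a_j(\xi)\ne0$, is the line $\R\alpha_j$.

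Each range is also spanned by a subset of the basis $(\beta_i)$, and hence so is the intersection. Thus $\alpha_j$ is proportional to some $\beta_{i(j)}$, and $j\mapsto i(j)$ is injective.

\emph{Step 4: affine matches.} By the choice of $x_0$, the form $dz_j\wedge d\tilde z_{i(j)}$ vanishes identically. So $\tilde z_{i(j)}=f_j(z_j)$ near $x_0$, for a nonconstant analytic function $f_j$.

The $z_j$ with $j\in J$ are independent local coordinates on $M$. Hence those functions $f_j(z_j)$ with $f_j$ not affine are linearly independent modulo the span of $1$ and these coordinates. They all lie in the span of $1,z_1,\dots,z_d$, so there are at most $e$ of them. The remaining relations are affine, and they extend to all inputs by analyticity. Their number is at least
\[
2(r-3e)-k-e=d-2c-6e\ge d-8c .
\]

\emph{Step 5: equalities for softplus.} Let $J_0\subseteq J$ index these affine matches. The $\xi\in\R^r$ with $V^\top\xi$ supported on $J_0$ and $\tilde V^\top\xi$ supported on $i(J_0)$ form a space of dimension at least $r-16c=d-17c$. The supports of the vectors $V^\top\xi$ therefore cover at least $d-17c$ indices.

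For each such index $j$, vary the coordinate $z_j$ alone in the identity $\Phi_\xi=\text{const}$. This shows that $v\sigma(t)-\tilde v\sigma(\alpha t+\beta)$ is constant on an interval, where $v\ne0$ and $\tilde z_{i(j)}=\alpha z_j+\beta$. Differentiating and taking reciprocals gives $1+e^{-t}=\kappa(1+e^{-\alpha t-\beta})$ for a constant $\kappa$. Hence $\alpha=1$ and $\beta=0$.

\emph{Step 6: sharpness.} Take the softplus pair of Theorem~\ref{thm:sep}(b), with $\ell=L$ and $c=d_L$. In both networks add $d-c$ new inputs, and pass each through its own chain of $L$ softplus units to its own output. The pair stays weakly aligned, layer $L$ stays minimal, and the Jacobian has rank at least $d-c$. Exactly the $d-c$ new axes of layer $L$ match.
\end{proof}

\end{document}
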